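\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cM}{\mathcal M}
\newcommand{\hd}{\widehat d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A Short Proof of the Minimax Rate of Estimating\\ Approximate Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The privacy claim of a mechanism can be audited by estimating a divergence between its outputs on two neighboring databases. Liu and Oh showed that, with $S$ possible outputs and $n$ samples, the minimax mean squared error of this task is of order $e^\varepsilon S/(n\ln n)$ in the large-alphabet regime. We give a short, self-contained proof of both bounds. For the upper bound, we smooth the divergence once, as a function of the square roots of the probabilities, and estimate the result without bias. One inequality then controls both bias and variance. For the lower bound, the two priors are the positive and negative parts of an explicit oscillating function, and a contour shift shows that they cannot be told apart. Neither argument uses sample splitting, a classification of the symbols, or best polynomial approximation. The proof gives the rate $\min\{1,e^\varepsilon S/(n\ln S)\}$ for all $S\ge2$, $n>0$ and $\varepsilon\ge0$, with universal constants.
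\end{abstract}

\section{Introduction}

A mechanism advertised as differentially private may fail to be so, through a flaw in its analysis or in its code. An auditor who can only run the mechanism must judge the claim from its outputs, and needs to know how many runs are enough. Liu and Oh \cite{LO19} answered this question for mechanisms with finitely many outputs. The best estimator needs a logarithmic factor fewer samples than the plug-in estimator. Their proof is long and rests on several substantial results of approximation theory. The purpose of this paper is to derive the rate from scratch in a few pages.

\bigskip\noindent{\bf Problem formulation.}
Let $P=[p_1,\dots,p_S]$ and $Q=[q_1,\dots,q_S]$ be the output distributions of a mechanism on two neighboring databases, and let $\varepsilon\ge0$. The least $\delta$ such that $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$ is
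\[
 d_\varepsilon(P\|Q)\;=\;\sum_{i=1}^S[p_i-e^\varepsilon q_i]^+\;\in\;[0,1]\;.
\]
As in \cite{LO19}, we draw $\Poi(n)$ samples from each distribution. The data are thus independent counts
\[
 X_i\sim\Poi(np_i)\;,\qquad Y_i\sim\Poi(nq_i)\;,\qquad i=1,\dots,S\;,
\]
and the goal is to estimate $d_\varepsilon(P\|Q)$ in mean squared error.

The main theorem of \cite{LO19} (their Theorem~7) gives an estimator, which does not need to know $S$, with error $O(e^\varepsilon S/(n\ln n))$ whenever $\ln n\le C\ln S$. Their Corollary~6 gives a matching lower bound when also $n\ge c\,e^\varepsilon S/\ln S$.

\bigskip\noindent{\bf Contributions.}
We reprove both statements, with a new estimator in place of theirs. We do not analyze their particular algorithm. Our estimator has the same guarantee under the same hypothesis, likewise does not need $S$, and has constants free of $\varepsilon$. The same arguments recover the bounds of \cite{LO19} for each known $P$, under fewer hypotheses.

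The simplification comes from treating the square root of a Poisson mean as a complex variable. Each bound then rests on one elementary fact, valid at every value of the mean.
\begin{itemize}
\item The variance of the unbiased estimator of $g(a)$, from a $\Poi(a)$ count, is determined by the values $g(a+\sqrt a\,Z)$, where $Z$ is a complex Gaussian. On the square-root scale this perturbation is bounded independently of $a$, since $|\sqrt{a+\sqrt a\,Z}-\sqrt a|\le|Z|$. So one smoothing bandwidth serves all symbols.
\item The Poisson weights $e^{-z^2}z^{2k}/k!$ have $\ell_1$ norm exactly $e^{2(\im z)^2}$. So two priors on the square root of the mean are nearly indistinguishable if their difference has only high frequencies, wherever they are centered.
\end{itemize}
No result from the literature is assumed beyond first courses in probability and complex analysis.

\bigskip\noindent{\bf Related work.}
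Testing privacy claims from samples was studied in \cite{DWW18,GM18}. The proof in \cite{LO19} adapts that of Jiao, Han and Weissman \cite{JHW18} for the $L_1$ distance, which is the case $\varepsilon=0$ and builds on \cite{VV11,JVHW15,WY16}. The papers \cite{LO19,JHW18} are the closest to ours. Their estimators use half of the data to sort the symbols into four regimes. They apply two different polynomial constructions, and the analysis must bound approximation errors, coefficients, and probabilities of misclassification. Their lower bounds treat small and large probabilities separately. They obtain priors by duality from lower bounds on best polynomial approximation, and pass through a model of approximate probability vectors. Two of our ingredients have precedents in \cite{JHW18}: square roots enter there through the factorization $|x-y|=|\sqrt x-\sqrt y|(\sqrt x+\sqrt y)$, and the constant term is dropped there to avoid knowing $S$.

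For properties of a single distribution, \cite{HO19} gives a unified piecewise-polynomial estimator, and \cite{HS20} removes sample splitting by gluing local polynomials together. Smoothed versions of infinite unbiased series are used in \cite{OSW16,HOSW18}. In Gaussian models, cutting off high frequencies and estimating what remains without bias is an established method \cite{LNS99,ZL19}, with roots in \cite{Kol50}. Our estimator carries that method to Poisson counts by means of the classical variance-stabilizing square root and a Jackson-type kernel. Lemma~\ref{lem:unbiased} is a form of the Segal--Bargmann isometry for the Poisson measure \cite{AKK03}. For polynomials it is equivalent to a known variance formula; see for example \cite[Lemma~A.1]{AK26}.

Our lower bound uses Le Cam's method with two priors \cite[Chapter~2]{Tsy09}. Taking the priors from the two parts of a signed measure is familiar from \cite{LNS99,CL11,WY16}. Complex analysis was applied to lower bounds for Poisson mixtures in \cite{PW19}, and characteristic functions were used to simplify closeness testing in \cite{CS22}. To our knowledge, what is new here is the use of the two facts above, with the explicit priors of Lemma~\ref{lem:priors}, to remove the case analysis from both bounds.

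\bigskip\noindent{\bf Notations.}
Throughout, $S\ge2$, $n>0$ and $\lambda=e^\varepsilon\ge1$. Statements involving $\ln n$ assume $n\ge2$. The set of distributions on $\{1,\dots,S\}$ is $\cM_S$. We write $\wedge$ and $\vee$ for minimum and maximum, $[x]^+=x\vee0$, and $(x)_j=x(x-1)\cdots(x-j+1)$ with $(x)_0=1$. The imaginary unit is $\ii$, total variation distance is $\TV$, and integrals without limits are over $\R$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants, unless a subscript shows a dependence.

\section{Estimating the privacy guarantee by smoothing}
\label{sec:results}

Both of our estimators come from one construction. Fix a bandwidth $\sigma>0$ and the even probability density
\[
 K(x)\;=\;\frac{3}{16\pi}\Big(\frac{\sin(x/8)}{x/8}\Big)^4\;,
\]
which extends to an entire function. Let $f:[0,\infty)^2\to\R$ be continuous and of at most linear growth. We smooth $f$ at scale $1/\sigma$ in the square roots of its arguments:
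\begin{equation}\label{eq:G}
 G(z,w)\;=\;\iint f\Big(\frac{s^2}{\sigma^2},\frac{t^2}{\sigma^2}\Big)\,K(\sigma z-s)\,K(\sigma w-t)\,ds\,dt
 \;=\;\sum_{j,k\ge0}g_{jk}\,z^{2j}w^{2k}\;.
\end{equation}
The integral is entire by Lemma~\ref{lem:kernel} below. It is also even in each variable and real on $\R^2$, so it has the stated expansion with real $g_{jk}$. For counts $x,y$ we define the finite sum
\[
 T_f(x,y)\;=\;\sum_{j=0}^{x}\sum_{k=0}^{y}g_{jk}\,(x)_j\,(y)_k\;.
\]
For independent Poisson counts with means $a$ and $b$, this is an unbiased estimator of $G(\sqrt a,\sqrt b)$, which is close to $f(a,b)$.

\subsection{Estimating $d_\varepsilon(P\|Q)$ when $P$ is known}

Here only $Y=(Y_1,\dots,Y_S)$ is observed. The error is governed by
\[
 \rho_P(L)\;=\;\sum_{i=1}^S p_i\wedge\sqrt{\frac{e^\varepsilon p_i}{nL}}\;,\qquad L>0\;.
\]
This is non-increasing in $L$, and changes by at most a constant factor when $L$ does.

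\subsubsection{Upper bound from a single smoothing}

Let $f_i(a,b)=[np_i-\lambda b]^+$. As $f_i$ ignores its first argument, so does $T_{f_i}$, and we may set
\[
 \hd_{\sigma,P}(Y)\;=\;0\vee\Big(1\wedge\frac1n\sum_{i=1}^S T_{f_i}(0,Y_i)\Big)\;.
\]

\begin{thm}\label{thm:known}
For every $P\in\cM_S$ and $\sigma>0$,
\[
 \sup_{Q\in\cM_S}\E\big[\,|\hd_{\sigma,P}(Y)-d_\varepsilon(P\|Q)|^2\,\big]
 \;\lesssim\;\rho_P(\sigma^2)^2+\frac{e^\varepsilon\,e^{4\sigma^2}}{n\sigma^2}\;.
\]
\end{thm}

The proof is in Section~\ref{sec:known}. Theorem~3 of \cite{LO19} assumes $c\ln S\le\ln n\le C\ln\big(e^{-\varepsilon}\sqrt{n\ln n}\,\rho_P(\ln n)\big)$. Under the second of these inequalities alone, the choice $\sigma^2=(\ln n)/(2C)$ makes the last term at most $2C\rho_P(\ln n)^2$. This gives their bound $\lesssim_C\rho_P(\ln n)^2$.

\subsubsection{Minimax lower bound for every $P$}

\begin{thm}\label{thm:lower}
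For every $P\in\cM_S$,
\[
 R(P)\;\triangleq\;\inf_{\hd}\,\sup_{Q\in\cM_S}\E\big[\,|\hd(Y)-d_\varepsilon(P\|Q)|^2\,\big]
 \;\gtrsim\;\rho_P(\ln S)^2\;,
\]
where $\hd$ ranges over all estimators, which may depend on $P$.
\end{thm}

The proof is in Section~\ref{sec:lower}. If $\ln n\ge C\ln S$, we get $R(P)\gtrsim_C\rho_P(\ln n)^2$. This is Theorem~5 of \cite{LO19}, without its additional assumption that $\rho_P(\ln n)$ be large.

\subsection{Estimating $d_\varepsilon(P\|Q)$ when both distributions are sampled}

\subsubsection{The estimator}

Take $f(a,b)=[a-\lambda b]^+$ and set
\begin{equation}\label{eq:est}
 \hd_\sigma(X,Y)\;=\;0\vee\Big(1\wedge\frac1n\sum_{i=1}^S\big\{T_f(X_i,Y_i)-T_f(0,0)\big\}\Big)\;.
\end{equation}
A symbol seen in neither sample contributes zero, so the sum can be formed without knowing $S$.

\subsubsection{Upper bound and minimax rate}

\begin{thm}\label{thm:main}
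If $0<\sigma^2\le\frac14\ln S$, then
\[
 \sup_{P,Q\in\cM_S}\E\big[\,|\hd_\sigma(X,Y)-d_\varepsilon(P\|Q)|^2\,\big]
 \;\lesssim\;1\wedge\frac{e^\varepsilon S}{n\sigma^2}\;.
\]
In particular, if $\ln n\le C\ln S$, the choice $\sigma^2=(\ln n)/(4C)$ has error $\lesssim C e^\varepsilon S/(n\ln n)$.
\end{thm}

The proof is in Section~\ref{sec:main}. Someone who knows $P$ can average any estimator $\hd(X,Y)$ over $X$, and by Jensen's inequality this does not increase its error. So Theorem~\ref{thm:lower} also bounds the two-sample minimax risk from below. Taking $P$ uniform there, and $\sigma^2=\frac14\ln S$ in Theorem~\ref{thm:main}, determines the rate.

\begin{coro}\label{coro:rate}
For all $S\ge2$, $n>0$ and $\varepsilon\ge0$,
\[
 \inf_{\hd}\,\sup_{P,Q\in\cM_S}\E\big[\,|\hd(X,Y)-d_\varepsilon(P\|Q)|^2\,\big]
 \;\asymp\;\sup_{P\in\cM_S}R(P)\;\asymp\;1\wedge\frac{e^\varepsilon S}{n\ln S}\;.
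\]
If $n\ge c\,e^\varepsilon S/\ln S$ and $\ln n\le C\ln S$, these quantities are $\asymp_{c,C}e^\varepsilon S/(n\ln n)$.
\end{coro}

For the last sentence, note that the first condition gives $e^\varepsilon S/(n\ln S)\le1/c$. It also gives $n\ge c\sqrt S$, and hence $\ln S\lesssim_c\ln n$.

\section{Proof}

\subsection{Auxiliary lemmas}

\subsubsection{Two facts about Poisson counts}

Both facts are known, and we include their short proofs. The first serves the upper bounds and the second the lower bound.

\begin{lemma}\label{lem:unbiased}
Let $g(z,w)=\sum g_{jk}z^jw^k$ be entire, with real coefficients and $|g(z,w)|\le C_ge^{|z|+|w|}$ for some $C_g$. Let $X\sim\Poi(a)$ and $Y\sim\Poi(b)$ be independent, and put $T=\sum g_{jk}(X)_j(Y)_k$. Then
\[
 \E T=g(a,b)\;,\qquad \E T^2=\E|g(A,B)|^2\;,
\]
where $A=a+\sqrt a\,Z$, $B=b+\sqrt b\,W$, and $Z,W$ are independent with density $\pi^{-1}e^{-|z|^2}$ on $\CC$.
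\end{lemma}

\begin{proof}
The Poisson and Gaussian generating functions give
\[
 \E\big[(1+s)^X(1+t)^X\big]\;=\;e^{a(s+t+st)}\;=\;\E\,e^{sA+t\bar A}\;.
\]
Comparing coefficients, $\E(X)_j=a^j$ and $\E[(X)_j(X)_{j'}]=\E[A^j\bar A^{j'}]$, and likewise for $Y$ and $B$. The claims follow by expanding $T$, $T^2$ and $|g(A,B)|^2$ term by term.

To justify this, Cauchy's estimate on $|z|=|w|=2r$ gives $\sum|g_{jk}|r^{j+k}\le4C_ge^{4r}$. Hence $\E\big(\sum|g_{jk}||A|^j|B|^k\big)^2$ is finite. It dominates both second-moment expansions, since falling factorials of counts are non-negative.
\end{proof}

\begin{lemma}\label{lem:hellinger}
For non-negative vectors $b$ and $b'$,
\[
 \TV\Big(\bigotimes_i\Poi(b_i),\,\bigotimes_i\Poi(b_i')\Big)^2\;\le\;\sum_i\big(\sqrt{b_i}-\sqrt{b_i'}\big)^2\;.
\]
\end{lemma}

\begin{proof}
Call the two laws $\mu,\mu'$ and the right-hand side $H$. Summing the exponential series gives $\sum_y\sqrt{\mu(y)\mu'(y)}=e^{-H/2}$. Cauchy--Schwarz, applied to $|\mu-\mu'|=|\sqrt\mu-\sqrt{\mu'}|(\sqrt\mu+\sqrt{\mu'})$, then gives $\TV^2\le1-e^{-H}\le H$.
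\end{proof}

\subsubsection{Lemmas on the smoothed estimator}

\begin{lemma}\label{lem:kernel}
For $z\in\CC$ and $s\in\R$, we have $|K(z-s)|\lesssim e^{|z|}(1+|s|)^{-4}$. Moreover, $\int K(z-s)\,ds=1$.
\end{lemma}

\begin{proof}
Put $\zeta=(z-s)/8$. Both $|\sin\zeta|$ and $|\sin\zeta/\zeta|=|\int_0^1\cos(t\zeta)\,dt|$ are at most $e^{|\im\zeta|}\le e^{|z|/8}$. Also $1+|s|/8\le(1+|\zeta|)e^{|z|/8}$. Therefore
\[
 \Big|\frac{\sin\zeta}{\zeta}\Big|\;\le\;\frac{2e^{|z|/8}}{1+|\zeta|}\;\le\;\frac{2e^{|z|/4}}{1+|s|/8}\;,
\]
which is the first claim. It follows that $\int K(z-s)\,ds$ is entire in $z$. It equals $1$ on $\R$, and so everywhere.
\end{proof}

The next lemma is the core of the upper bounds.

\begin{lemma}\label{lem:key}
Let $f$ be as in \eqref{eq:G}. Suppose that $a,b,\Delta\ge0$ satisfy
\begin{equation}\label{eq:modulus}
 \big|f\big((\sqrt a+s/\sigma)^2,(\sqrt b+t/\sigma)^2\big)-f(a,b)\big|\;\le\;\Delta\,(1+s^2+t^2)
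 \qquad\text{for all }s,t\in\R\;.
\end{equation}
Then, for independent $X\sim\Poi(a)$ and $Y\sim\Poi(b)$,
\[
 |\E T_f(X,Y)-f(a,b)|\;\lesssim\;\Delta\;,\qquad \Var T_f(X,Y)\;\lesssim\;e^{4\sigma^2}\Delta^2\;.
\]
\end{lemma}

\begin{proof}
In \eqref{eq:G}, shift $s$ by $\sigma\sqrt a$ and $t$ by $\sigma\sqrt b$. Both parts of Lemma~\ref{lem:kernel} then give, for all $\zeta,\omega\in\CC$,
\begin{equation}\label{eq:key}
 \big|G(\sqrt a+\zeta,\sqrt b+\omega)-f(a,b)\big|
 \;\le\;\Delta\iint(1+s^2+t^2)\,|K(\sigma\zeta-s)K(\sigma\omega-t)|\,ds\,dt
 \;\lesssim\;\Delta\,e^{\sigma(|\zeta|+|\omega|)}\;.
\end{equation}
In particular, $g(z,w)=G(\sqrt z,\sqrt w)=\sum g_{jk}z^jw^k$ meets the growth condition of Lemma~\ref{lem:unbiased}. So $\E T_f=G(\sqrt a,\sqrt b)$, and the bias bound is \eqref{eq:key} at $\zeta=\omega=0$.

For the variance, let $A,B$ be as in Lemma~\ref{lem:unbiased}, and take square roots with non-negative real part. If $a>0$, then
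\[
 |\sqrt A-\sqrt a|\;=\;\frac{\sqrt a\,|Z|}{|\sqrt A+\sqrt a|}\;\le\;|Z|\;,
\]
and if $a=0$ the left-hand side is zero. Likewise $|\sqrt B-\sqrt b|\le|W|$. Apply Lemma~\ref{lem:unbiased} to $g-f(a,b)$, and then use \eqref{eq:key}:
\[
 \Var T_f\;\le\;\E\big|G(\sqrt A,\sqrt B)-f(a,b)\big|^2
 \;\lesssim\;\Delta^2\big(\E e^{2\sigma|Z|}\big)^2\;\le\;4e^{4\sigma^2}\Delta^2\;.
\]
The last step uses $2\sigma|Z|\le2\sigma^2+|Z|^2/2$ and $\E e^{|Z|^2/2}=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}
\label{sec:known}

The function $v\mapsto[a-\lambda v^2]^+$ takes values in $[0,a]$. Where it is positive, its slope has size $2\lambda|v|\le2\sqrt{\lambda a}$. Since $2|t|\le1+t^2$,
\begin{equation}\label{eq:lip}
 \big|[a-\lambda(\sqrt b+t/\sigma)^2]^+-[a-\lambda b]^+\big|\;\le\;\Big(a\wedge\frac{\sqrt{\lambda a}}{\sigma}\Big)(1+t^2)\;.
\end{equation}
So $f_i$ satisfies \eqref{eq:modulus} at the point $(0,nq_i)$ with $\Delta_i=np_i\wedge(\sqrt{\lambda np_i}/\sigma)$. Clipping to $[0,1]$ cannot increase the error. By Lemma~\ref{lem:key} and independence, the mean squared error is
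\[
 \lesssim\;\frac1{n^2}\Big(\sum_i\Delta_i\Big)^2+\frac{e^{4\sigma^2}}{n^2}\sum_i\Delta_i^2
 \;\le\;\rho_P(\sigma^2)^2+\frac{\lambda e^{4\sigma^2}}{n\sigma^2}\;,
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

Fix $P$ and relabel the symbols so that $p_S$ is the smallest probability. Write $d(Q)=\sum_i[p_i-\lambda q_i]^+$ for any non-negative vector $Q$. This function is $\lambda$-Lipschitz in each coordinate.

We use Le Cam's inequality in the following form. Take two priors on $Q\in\cM_S$, indexed by $\ell\in\{0,1\}$, and let $F_\ell$ be the resulting law of $Y$. Suppose that $\TV(F_0,F_1)\le\frac12$, and that $\E_\ell(d(Q)-\theta_\ell)^2\le\tau^2$ for some numbers $\theta_0,\theta_1,\tau$. Then
\begin{equation}\label{eq:lecam}
 (\theta_1-\theta_0)^2\;\le\;16\,\big(R(P)+\tau^2\big)\;.
\end{equation}
Indeed, every estimator satisfies $\frac12(\theta_1-\theta_0)^2\le(\hd-\theta_0)^2+(\hd-\theta_1)^2$. Integrate this against $F_0\wedge F_1$, which has mass at least $\frac12$, and use $\E_\ell(\hd-\theta_\ell)^2\le2\E_\ell(\hd-d(Q))^2+2\tau^2$.

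\bigskip\noindent{\bf A two-point bound.}
For $0\le t\le\frac12$, let $Q^t$ put mass $tp_i/\lambda$ on each $i<S$ and the rest on $S$. Its last entry is at least $\frac12\ge p_S$, so $d(Q^t)=(1-t)(1-p_S)$. Compare $t=\frac12$ with $t=\frac12-\eta$, where $\eta=\frac14(1\wedge\sqrt{\lambda/n})$. By Lemma~\ref{lem:hellinger} and the inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$ for $x>0$, the two laws of $Y$ satisfy
\[
 \TV^2\;\le\;\frac{2n\eta^2}{\lambda}+\frac{2n\eta^2}{\lambda^2}\;\le\;\frac14\;.
\]
The two values of $d$ differ by at least $\eta/2$. So \eqref{eq:lecam} with $\tau=0$ gives
\begin{equation}\label{eq:twopoint}
 R(P)\;\gtrsim\;1\wedge\frac\lambda n\;.
\end{equation}

\noindent{\bf The two priors.}
The following lemma is proved in Section~\ref{sec:priors}. Its densities are fixed once and for all, so $m$ and $\gamma$ are universal constants.

\begin{lemma}\label{lem:priors}
There are probability densities $\nu_0,\nu_1$ on $\R$ with finite fourth moments such that, writing $\E_\ell$ for expectation under $\xi\sim\nu_\ell$:
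\begin{enumerate}
\item[(a)] $\E_0\xi^2=\E_1\xi^2\triangleq m$;
\item[(b)] $\gamma\triangleq\E_1[-\xi]^+-\E_0[-\xi]^+>0$;
\item[(c)] for all $u\in\R$ and $h>0$, the two mixtures $\E_\ell\Poi\big((u+h\xi)^2\big)$ are at total variation distance $\lesssim e^{-1/(8h^2)}$.
\end{enumerate}
\end{lemma}

Let $0<\kappa\le\frac13$ satisfy $m\kappa^2\le\frac34$ and $8m\kappa\le\gamma$. We will fix it below, and the hidden constants until then do not depend on it. Define
\[
 \beta_i=\frac{np_i}{\lambda}\;,\qquad h_i=\kappa\sqrt{\beta_i\wedge\frac1{\ln S}}\;,\qquad u_i=\sqrt{\beta_i-mh_i^2}\;\ge\;\frac{\sqrt{\beta_i}}2\;.
\]
If $\rho_i$ is the $i$-th term of $\rho_P(\ln S)$, then $(\lambda/n)\sqrt{\beta_i}\,h_i=\kappa\rho_i$. Under prior $\ell$, draw $\xi_1,\dots,\xi_{S-1}$ independently from $\nu_\ell$ and set
\begin{equation}\label{eq:b}
 b_i\;=\;(u_i+h_i\xi_i)^2\;=\;\beta_i+2u_ih_i\xi_i+h_i^2(\xi_i^2-m)\quad(i<S)\;,\qquad b_S\;=\;n-\sum_{i<S}\beta_i\;\ge\;0\;.
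\end{equation}
The total $\Lambda=\sum_ib_i$ has mean $n$ and is almost surely positive. We take $Q=b/\Lambda\in\cM_S$.

By \eqref{eq:b} and $h_i^2\le\beta_i$, we have $\Var_\ell b_i\lesssim\beta_ih_i^2$. So $V_\ell\triangleq\E_\ell(\Lambda-n)^2=\sum_i\Var_\ell b_i$ satisfies
\begin{equation}\label{eq:V}
 \frac{\lambda^2}{n^2}\,V_\ell\;\lesssim\;\kappa^2\sum_i\rho_i^2\;\lesssim\;\kappa^2\Big(1\wedge\frac\lambda n\Big)\;.
\end{equation}

\noindent{\bf Separation.}
Let $\theta_\ell$ be the mean of $d(b/n)=(\lambda/n)\sum_i[\beta_i-b_i]^+$ under prior $\ell$. For $i<S$, the term $[\beta_i-b_i]^+$ differs from $2u_ih_i[-\xi_i]^+$ by at most $h_i^2|\xi_i^2-m|$, whose mean is at most $2mh_i^2$. The term $i=S$ is not random. Therefore
\begin{equation}\label{eq:sep}
 \theta_1-\theta_0\;\ge\;\frac\lambda n\sum_{i<S}\big(2\gamma u_ih_i-4mh_i^2\big)
 \;\ge\;(\gamma-4m\kappa)\,\kappa\sum_{i<S}\rho_i\;\ge\;\frac{\gamma\kappa}4\,\rho_P(\ln S)\;,
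\end{equation}
where the last step uses that $\rho_S$ is the smallest term.

The Lipschitz property gives $|d(Q)-d(b/n)|\le\lambda|\Lambda-n|/n$. Together with independence, it also gives $\Var_\ell d(b/n)\le\lambda^2V_\ell/n^2$. By \eqref{eq:V} and \eqref{eq:twopoint},
\begin{equation}\label{eq:conc}
 \E_\ell\big(d(Q)-\theta_\ell\big)^2\;\le\;\frac{4\lambda^2}{n^2}\,V_\ell\;\lesssim\;R(P)\;.
\end{equation}

\noindent{\bf Total variation.}
Let $F_\ell'$ be the law of the counts when their means $nq_i$ are replaced by $b_i$. Since
\[
 \sum_i\big(\sqrt{nq_i}-\sqrt{b_i}\big)^2\;=\;\big(\sqrt n-\sqrt\Lambda\big)^2\;\le\;\frac{(\Lambda-n)^2}{n}\;,
\]
Lemma~\ref{lem:hellinger}, averaged over $b$, and \eqref{eq:V} give $\TV(F_\ell,F_\ell')\le\sqrt{V_\ell/n}\lesssim\kappa$.

The laws $F_0'$ and $F_1'$ are products, whose $i$-th factors agree if $i=S$ or $h_i=0$. To the other factors we apply Lemma~\ref{lem:priors}(c), with $h_i^2\le\kappa^2/\ln S$. Altogether,
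\[
 \TV(F_0,F_1)\;\lesssim\;\kappa+S^{1-1/(8\kappa^2)}\;\le\;\kappa+2^{1-1/(8\kappa^2)}\;.
\]
Fix $\kappa$ to be a universal constant small enough that $\TV(F_0,F_1)\le\frac12$. Substituting \eqref{eq:sep} and \eqref{eq:conc} into \eqref{eq:lecam} gives $\rho_P(\ln S)^2\lesssim R(P)$.\qed

\subsubsection{Proof of Lemma~\ref{lem:priors}}
\label{sec:priors}

Let
\[
 \Psi(z)\;=\;\frac{e^{\ii z}}{(z+\ii)^6}\;,\qquad \psi(x)\;=\;\re\Psi(x)\quad(x\in\R)\;.
\]
The function $\psi$ is even, because $\Psi(-x)=\overline{\Psi(x)}$. The only pole of $\Psi$ is at $-\ii$, and
\begin{equation}\label{eq:Psi}
 |\Psi(x+\ii y)|\;\le\;\frac{e^{-y}}{(1+x^2+y^2)^3}\qquad\text{for }y\ge0\;.
\end{equation}
Closing the contour in the upper half-plane gives the first two identities below. Rotating the positive real axis onto the positive imaginary axis gives the third:
\[
 \int\psi(x)\,dx\;=\;0\;,\qquad\int x^2\psi(x)\,dx\;=\;0\;,\qquad
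 \int_0^\infty x\,\psi(x)\,dx\;=\;\int_0^\infty\frac{y\,e^{-y}}{(1+y)^6}\,dy\;>\;0\;.
\]
Set $M=\frac12\int|\psi|$, $\nu_1=[\psi]^+/M$ and $\nu_0=[-\psi]^+/M$. By the first identity these are probability densities, and by \eqref{eq:Psi} their fourth moments are finite. Since $\nu_1-\nu_0=\psi/M$ is even, the other two identities give (a) and (b).

For (c), let $\pi_k(z)=e^{-z^2}z^{2k}/k!$. For every $z\in\CC$,
\[
 \sum_{k\ge0}|\pi_k(z)|\;=\;e^{|z|^2-\re(z^2)}\;=\;e^{2(\im z)^2}\;.
\]
The masses that the two mixtures assign to $k$ differ by $M^{-1}\re\int\pi_k(u+hx)\Psi(x)\,dx$. As $\pi_k$ is bounded on horizontal strips, \eqref{eq:Psi} lets us move the integral to the line $\R+\ii y$, for any $y>0$. Summing over $k$,
\[
 \TV\;\le\;\frac1{2M}\int\sum_{k\ge0}\big|\pi_k\big(u+h(x+\ii y)\big)\big|\,|\Psi(x+\ii y)|\,dx\;\lesssim\;e^{2h^2y^2-y}\;.
\]
Take $y=1/(4h^2)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
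\label{sec:main}

Let $f(a,b)=[a-\lambda b]^+$. The effect of moving the second argument is bounded by \eqref{eq:lip}. Moving the first argument from $a$ to $(\sqrt a+s/\sigma)^2$ then changes $f$ by at most $2\sqrt a\,|s|/\sigma+s^2/\sigma^2$. As $\lambda\ge1$, condition \eqref{eq:modulus} holds at every $(a,b)$ with
\[
 \Delta(a)\;=\;\frac{2\sqrt{\lambda a}}{\sigma}+\frac1{\sigma^2}\;.
\]
Put $\Delta_i=\Delta(np_i)$. Lemma~\ref{lem:key} at $a=b=0$ gives $|T_f(0,0)|\lesssim\sigma^{-2}\le\Delta_i$. By the same lemma at $(np_i,nq_i)$, the $i$-th summand of \eqref{eq:est} estimates $n[p_i-\lambda q_i]^+$ with bias $\lesssim\Delta_i$ and variance $\lesssim e^{4\sigma^2}\Delta_i^2\le S\Delta_i^2$.

Let $r=\lambda S/(n\sigma^2)$. By independence and Cauchy--Schwarz, the mean squared error before clipping is
\[
 \lesssim\;\frac1{n^2}\Big(\sum_i\Delta_i\Big)^2+\frac S{n^2}\sum_i\Delta_i^2
 \;\le\;\frac{2S}{n^2}\sum_i\Delta_i^2
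 \;\lesssim\;\frac S{n^2}\Big(\frac{\lambda n}{\sigma^2}+\frac S{\sigma^4}\Big)\;\le\;r+r^2\;.
\]
Clipping does not increase the error and makes it at most $1$. Finally, $1\wedge(r+r^2)\le2(1\wedge r)$.\qed

\bigskip\noindent{\bf Remark on computation.}
Like the estimator of \cite{LO19}, ours can be evaluated in nearly linear time from a table of coefficients. Let $N=X_i+Y_i\ge1$. Inequality \eqref{eq:key} at $a=b=0$, and Cauchy's estimate for $g$ on $|z|=|w|=eN$, give
\[
 |g_{jk}|\,N^{j+k}\;\lesssim\;\sigma^{-2}e^{4\sigma\sqrt N-j-k}\;.
\]
So the terms of $T_f(X_i,Y_i)$ with $j+k>8\sigma\sqrt N$ add up to $O(\sigma^{-2})$. Dropping them moves the estimate by $O(r)$, which preserves Theorem~\ref{thm:main}. Each observed symbol then costs $O(1+\sigma^2N)$ arithmetic operations. For $\sigma^2=(\ln n)/(4C)$, the expected total is $O_C(n\ln n)$. This count assumes exact arithmetic and excludes computing the $g_{jk}$, which depend only on $\varepsilon$ and $\sigma$.

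\section{Conclusion}

The logarithmic gain over the plug-in estimator has a simple source. As a function of the square root of a Poisson mean, structure at frequencies below $\sigma$ can be estimated at a cost of $e^{O(\sigma^2)}$ in variance. Structure at frequencies above $\sigma$ changes the law of the count by only $e^{-\Omega(\sigma^2)}$. With $S$ symbols, both effects put the threshold at $\sigma^2\asymp\ln S$. The kink of $[p-e^\varepsilon q]^+$, blurred at that resolution, accounts for the minimax error.

Our estimator was chosen for ease of analysis. We have not optimized its constants or studied its numerical precision, and we have not compared it experimentally with that of \cite{LO19}. Lemma~\ref{lem:key} uses the function $f$ only through \eqref{eq:modulus}, so it may also shorten the analysis of other additive divergences.

\end{document}
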